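# Polynomial-Time Secure Estimation for Well-Conditioned Lur'e Systems of Bounded Width under the Redundant Circle Criterion, and a Black-Box Barrier beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of state estimation for discrete-time Lur'e systems with a Lipschitz nonlinearity and bounded noise when $q$ of $p$ sensors are under arbitrary attack. Multi-observer estimators run a circle-criterion observer for every set of $p-2q$ sensors. We show that this search can be avoided. If those observers exist with a common multiplier, up to scale, then there is an input-to-state stable estimator whose cost per step is $p^h$ times a polynomial in the dimensions and a conditioning bound, for every $q<p/2$. The width $h$ can be taken to be the number of nonlinear channels when these channels stabilize the linear part. If the criterion survives only $q$ deletions, the cost is quasi-polynomial for fixed $h$, under a detectability condition that is necessary. A fixed-lag estimate has polynomial lag and noise gain; the real-time gain may be exponential. The criterion is a sharp threshold. If it is relaxed by any factor above one, there are well-conditioned plants of width three, with a multivariable nonlinearity, in which every set of $p-2q$ sensors has a polynomial-time observer, yet every black-box secure estimator needs $\binom pq^{\Omega(1)}$ evaluations of the nonlinearity.

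## I. Introduction

A control system that receives its measurements over a network can be fed false data, and its estimator must then work without knowing which sensors lie. For a linear plant with $p$ sensors, at most $q$ of them attacked, the state can be recovered exactly when it remains observable after deleting any $2q$ sensors [2], [3]. Yang, Murguia, Kuijper and Nešić [1] carried the multi-observer method of [3] over to Lur'e systems. They run a circle-criterion observer [4], [5] for every set of $p-q$ sensors and every set of $p-2q$ sensors, and select the most consistent estimate. The error is input-to-state stable (ISS) with respect to noise, whatever the attack. The price is a bank of $\binom pq+\binom p{2q}$ observers. The frameworks in [6], [7] and the recent design in [8] use banks of the same size.

For linear plants, secure reconstruction is NP-hard in general, but takes polynomial time when all eigenvalues have geometric multiplicity one [9]; see also [10]. These algorithms vote separately in decoupled modes, and a nonlinearity couples the modes. For nonlinear plants, the method of [11] needs only one observer per sensor but still inspects $\binom pq$ subsets. In [12], this inspection is split into smaller combinatorial problems when the plant has a suitable decomposition. Satisfiability solvers are used in [13] for differentially flat plants. We know of no earlier bound for the class in [1] that is polynomial in both the state dimension and $p$, even for one scalar nonlinearity.

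In this manuscript, we locate the point at which the search becomes necessary. We consider plants with a Lipschitz nonlinearity and a fixed *width* $h$. For a well-conditioned stabilizable linear part, $h$ is the number of nonlinear channels. Cost is measured in the dimensions and a conditioning bound $\kappa$.

1. If the circle criterion, with a common multiplier, survives the deletion of any $2q$ sensors, secure estimation takes polynomial time (Theorem 1).
2. Suppose the plant is detectable from any $p-2q$ sensors, which is necessary. Then $(1+c)q$ deletions suffice for polynomial time, for fixed $c>0$, and $q$ deletions suffice for quasi-polynomial time (Theorem 1).
3. If the criterion is relaxed by any factor $\theta>1$, every estimator that accesses the nonlinearity only by evaluating it may need $\binom pq^{\Omega(1)}$ evaluations. This happens even when every observer in the bank is cheap (Theorem 2, which uses a multivariable nonlinearity).

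In the first two cases, the noise gain is polynomial for a delayed estimate. For the real-time estimate it is multiplied by the open-loop growth over the delay.

The main idea is as follows. At a single frequency, the linear dynamics leave only $h$ degrees of freedom, so only $O(p^h)$ sets of sensors matter. Choosing one set per frequency would again be a combinatorial problem, and we never make that choice. The circle criterion says that any two competing explanations are related nonexpansively. They can therefore be merged with no loss of gain, and Parseval's identity turns the merged estimates into a contraction.

The merging step adapts the one-point extension argument for Kirszbraun's theorem [14], a theorem used in [12] to extend left inverses. We also use maximum-volume bases, as in barycentric spanners [15], the halving argument of Gopalan, Guruswami and Raghavendra for interleaved codes [16], a Carleman-type weight, and Sudan's interpolation argument [17].

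Section II fixes the setting. Section III treats one frequency, and Section IV builds the estimator. Section V addresses attack isolation. Section VI proves the lower bound, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean and operator norms, and $|v|_P^2=v^*Pv$. For a sequence, $\|v\|_k=\max_{0\le j\le k}|v(j)|$, and $\|v\|_2$ is the $\ell_2$ norm. A subscript set $J$ selects the entries or rows in $J$.

A quantity is *polynomial* if it is bounded by a universal polynomial in the dimensions of the system and in $\kappa$. An *operation* is a real arithmetic operation, a comparison, or an evaluation of an elementary function or of $f$. Singular value decompositions, which are needed only offline, are counted as polynomial.

### B. Definitions and lemmas

Consider
$$x^+=Ax+Gf(Hx)+u+w,\qquad y=Cx+a+m, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $f$ taking values in $\mathbb R^r$. The sequence $u$ is known, $w$ and $m$ are noise, and $a$ is the attack. Put $\nu(k)=\|w\|_k+\|m\|_k$. The estimator receives an initial guess $\hat x(0)$, and $e(0)=\hat x(0)-x(0)$.

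**Assumption 1.** The map $f$ is 1-Lipschitz, and $|A|,|G|,|H|,|C|\le\kappa$ with $\kappa\ge2$. All $a(k)$ are supported in an unknown set $W$ with $\operatorname{card}(W)\le q$, where $1\le q<p/2$.

Entrywise nonlinearities with slopes in finite intervals are covered: move the midpoint slopes into $A$ and rescale $G$. We need a finite slope bound. With the multiplier for unbounded slopes, the matrix inequality in [1, Theorem 1] has a zero last diagonal block, which forces $G=0$.

For $z\in\mathbb C$, $X\in\mathbb C^n$ and $D\in\mathbb C^r$, let $R_z(X,D)=(zI-A)X-GD$.

**Definition 1.** System (1) satisfies the *criterion at level $\theta$ with $s$ deletions* if
$$|HX|^2+\kappa^{-2}|X|^2\le\theta^2|D|^2+\kappa^2\big(|R_z(X,D)|^2+|C_SX|^2\big) \tag{2}$$
for all $X$, $D$, all $|z|\ge1$, and all $S$ with $\operatorname{card}(S)\ge p-s$. The case $\theta=1$ is the *circle criterion with $s$ deletions*.

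**Definition 2.** Let $G_\perp$ be the orthogonal projector onto $(\operatorname{im}G)^\perp$, and let $\Theta_z=G_\perp(zI-A)$. System (1) has *width $h$*, where $h\le n$, if for every $|z|\ge1$ at most $h$ singular values of $\Theta_z$ are below $1/\kappa$.

Since $|\Theta_zX|=\min_D|R_z(X,D)|$, an equivalent statement is that some subspace $\mathcal N_z$ of dimension at most $h$ satisfies $\operatorname{dist}(X,\mathcal N_z)\le\kappa|R_z(X,D)|$ for all $X,D$. By the Hautus test and continuity, $h=\operatorname{rank}G\le r$ works for some $\kappa$ if $(A,G)$ is stabilizable. In general, one adds the largest number of uncontrollable Jordan blocks at a point of $|z|\ge1$.

**Definition 3.** System (1) is *$2q$-redundantly detectable* if the following holds for all $S$ with $\operatorname{card}(S)=p-2q$. Any two solutions $x,x'$ on $[k_0,k]$, with disturbances $w,w'$, satisfy
$$|x(k)-x'(k)|\le\kappa\Big[(1-\tfrac1\kappa)^{k-k_0}|x(k_0)-x'(k_0)|+\|w\|+\|w'\|+\|C_S(x-x')\|\Big], \tag{3}$$
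where the norms are maxima over that interval.

The next lemma relates these definitions to observer design.

**Lemma 1.**

(a) The circle criterion with $s$ deletions holds for some $\kappa$ if and only if $|HX|<|D|$ whenever $|z|\ge1$, $X\ne0$, $R_z(X,D)=0$, and $CX$ has at most $s$ nonzero entries.

(b) Suppose that the observer
$$\hat x^+=A\hat x+Gf\big(H\hat x+K_S(C_S\hat x-y_S)\big)+L_S(C_S\hat x-y_S)+u$$
has a circle-criterion certificate. That is, for some $P>0$, $c\in(0,1)$, $\mu>0$ and all real $e,d,m$,
$$|(A+L_SC_S)e-L_Sm+Gd|_P^2-(1-c)|e|_P^2+|(H+K_SC_S)e-K_Sm|^2-|d|^2\le\mu|m|^2 .$$
Then (2) holds for this $S$ with $\theta=1$, provided $\kappa^2\ge\max\{2|P|/c,\,2|P^{-1}|/c,\,\mu\}$.

(c) Suppose that some estimator, started at any time $k_0$, has error at most $c\lambda^{k-k_0}|e(k_0)|+\gamma(\|w\|+\|m\|)$ under every attack on $q$ sensors, where $\lambda<1$. Then (3) holds for $\kappa\ge\max\{c,\gamma,1/(1-\lambda)\}$.

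*Proof.* (a) Necessity is immediate. Suppose (2) fails along a sequence $\kappa\to\infty$. Pass to a subsequence with $S$ fixed and with witnesses of unit norm converging to $(X,D)$. Then $R_z\to0$, $C_SX=0$ and $|HX|\ge|D|$, so $X\neq0$. Hence the points $z$ are bounded, and any limit point violates the stated condition.

(b) The certificate extends to complex vectors by adding real and imaginary parts. Take $e=X$, $d=D$, $m=C_SX$, and write $R=R_z(X,D)$. The first term becomes $|zX-R|_P^2$, which is at least $(1-c/2)|X|_P^2-(2/c)|R|_P^2$. Therefore
$$|HX|^2+\tfrac c2|X|_P^2\le|D|^2+\tfrac2c|R|_P^2+\mu|C_SX|^2 .$$

(c) Split the complement of $S$ into sets $W_1,W_2$ of size $q$. Let $y$ agree with $Cx'$ on $W_1$ and with $Cx$ elsewhere. This output arises from $x$ with $W_1$ attacked. It also arises from $x'$ with $W_2$ attacked and noise $C_S(x-x')$ on $S$. Start the estimator at $x(k_0)$ and apply the triangle inequality. ∎

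In (b), the quantities $P,c,\mu,K_S,L_S$ may all depend on $S$. So may a scalar factor in the multiplier, as in [1], because it can be absorbed into $P$ and $\mu$.

**Example 1.** Let $A$ be the nilpotent upper shift and let $G$ be the last unit vector. Then (1) is a nonlinear autoregression of order $n$, observed through $p$ finite impulse response filters. Since $|(zI-A)^{-1}|\le n$ for $|z|\geq1$, its width is one for $\kappa\ge n$. Put $v(z)=z^{-n}(1,z,\dots,z^{n-1})^\top$. By Lemma 1(a), the circle criterion asks that more than $s$ entries of $Cv(z)$ be nonzero wherever $|z|\ge1$ and $|Hv(z)|\ge1$. The plant may be unstable, and no single sensor has to detect it.

## III. A circle-criterion decoder for a single frequency

In this section and in Sections IV-A to IV-C, we assume that (1) has width $h$ and satisfies the circle criterion with $s$ deletions, where $q\le s\le2q$.

We first replace $x$ by $Qx$, where $Q=(H^\top H+\kappa^{-2}I)^{1/2}$. We have $|Q|,|Q^{-1}|\le2\kappa$ and $|HQ^{-1}|\le1-\kappa^{-4}/4$. Write $f(x)$ for $f(HQ^{-1}x)$, and replace $\kappa$ by a fixed power of itself. Definitions 2 and 3 are preserved. With $\varepsilon=1/\kappa$, we may thus assume that $f$ is $(1-4\varepsilon)$-Lipschitz, that $|A|+|G|\le\kappa$ and $|C|\le\kappa$, and that
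$$|X|^2\le|D|^2+\kappa^2\big(|R_z(X,D)|^2+|C_SX|^2\big) \tag{4}$$
for $|z|\ge1$ and $\operatorname{card}(S)\ge p-s$.

Fix $z$ with $|z|\ge1$, and a set $E$ of at most $q$ discarded sensors. The decoder receives vectors $\hat D,\hat U,Y$. They are related to an unknown pair $(X,D)$ by
$$R_z(X,D)=\hat U+V,\qquad Y=CX+M+Y^a,\qquad \operatorname{supp}(Y^a)\subseteq W, \tag{5}$$
where $V$, $M$ and $Y^a$ are unknown. No bound on them is available to the decoder.

Let $\Theta_z^\dagger$ be the pseudoinverse of $\Theta_z$ after its singular values below $1/\kappa$ are set to zero. Then $|\Theta_z^\dagger|\le\kappa$, and $\Phi=C(I-\Theta_z^\dagger\Theta_z)$ has rank at most $h$. Since $\Theta_zX=G_\perp(\hat U+V)$, we obtain
$$Y':=Y-C\Theta_z^\dagger G_\perp\hat U=\Phi X+\eta+Y^a,\qquad|\eta|\le|M|+\kappa^2|V|, \tag{6}$$
where $\eta=M+C\Theta_z^\dagger G_\perp V$.

Consider all sets $B$ of sensors for which the rows $\Phi_j$, $j\in B$, are independent, including $B=\emptyset$. There are at most $2p^h$ of them. If $\Phi_i=\sum_{j\in B}t_{ij}\Phi_j$ with all $|t_{ij}|\le1$, give sensor $i$ the residual
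$$\varrho_i=\Big|Y_i'-\sum_{j\in B}t_{ij}Y'_j\Big|.$$
Otherwise put $\varrho_i=\infty$. Order the sensors outside $E$ by decreasing residual, and let $t=\lfloor(s-\operatorname{card}(E))/2\rfloor$. Define

- the *suspect set* $O_B$, consisting of the first $t+1$ of these sensors;
- the *trusted set* $J_B$, consisting of all of these sensors except the first $t$.

Any two trusted sets share at least $p-\operatorname{card}(E)-2t\ge p-s$ sensors.

**Lemma 2.** For some $B$, either $O_B\subseteq W$, or $|Y^a_i|\le2(h+1)|\eta|$ for all $i\in J_B$.

*Proof.* Among the bases of the span of the attack-free rows that consist of attack-free rows, choose one, $B$, of maximum volume. By Cramer's rule, every attack-free row has coefficients $|t_{ij}|\le1$. By (6), every finite residual equals $|Y_i^a+\eta_i-\sum_jt_{ij}\eta_j|$, so it differs from $|Y_i^a|$ by at most $(h+1)|\eta|$. In particular, attack-free sensors have residual at most $(h+1)|\eta|$. If $O_B$ contains such a sensor, the ordering gives the same bound for every residual in $J_B$. ∎

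We do not know which trusted set is the useful one. The next lemma finds a point that is good for all of them. For each trusted set $J$, define
$$\mathcal Q_J(X')=(1+\varepsilon)\min_{D'}\Big\{|D'-\hat D|^2+2\kappa^2|R_z(X',D')-\hat U|^2+2\kappa^2|Y_J-C_JX'|^2\Big\}.$$

**Lemma 3.** In $p^h$ times polynomially many operations, one can compute $\hat X$ such that $|\hat X-X'|^2\le(1+\varepsilon)^2\mathcal Q_J(X')$ for every trusted set $J$ and every $X'\in\mathbb C^n$.

*Proof.* Complete the square to write $\mathcal Q_J(X')=|X'-X_J|^2_{P_J}+\delta_J^2$, with $\delta_J\ge0$. By (4), $P_J\ge(1+\varepsilon)I$. Hence $\Omega_J=(I-P_J^{-1})^{-1}$ satisfies $I\le\Omega_J\le(1+\kappa)I$, and
$$\varphi_J(\xi):=\max_{X'}\big\{|\xi-X'|^2-\mathcal Q_J(X')\big\}=|\xi-X_J|^2_{\Omega_J}-\delta_J^2 . \tag{7}$$

Let $\xi^\circ$ minimize $\varphi=\max_J\varphi_J$. We claim that $\varphi(\xi^\circ)\le0$. Let $X^J$ attain the maximum in (7) at $\xi^\circ$, let $D^J$ attain the minimum in $\mathcal Q_J(X^J)$, and put $R^J=R_z(X^J,D^J)$. The gradient of $\varphi_J$ at $\xi^\circ$ is $2(\xi^\circ-X^J)$. By optimality, $\xi^\circ=\sum_J\pi_JX^J$ for a probability vector $\pi$ supported on the active sets.

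Apply (4) to differences, with $S=J\cap J'$:
$$|X^J-X^{J'}|^2\le|D^J-D^{J'}|^2+\kappa^2|R^J-R^{J'}|^2+2\kappa^2\big(|Y_J-C_JX^J|^2+|Y_{J'}-C_{J'}X^{J'}|^2\big).$$
For any vectors $v_J$ and $c$,
$$\tfrac12\sum_{J,J'}\pi_J\pi_{J'}|v_J-v_{J'}|^2\le\sum_J\pi_J|v_J-c|^2,$$
with equality when $c$ is the mean. Use this with $c=\xi^\circ$, $\hat D$ and $\hat U$. It gives $\sum_J\pi_J|X^J-\xi^\circ|^2\le\sum_J\pi_J\mathcal Q_J(X^J)$, which is the claim.

Now let $\psi(\xi)=\max_J(|\xi-X_J|_{\Omega_J}-\delta_J)$ and $\delta=\min_J\delta_J$. The function $\psi$ is convex and $\sqrt{1+\kappa}$-Lipschitz, and $\psi(\xi^\circ)\le0$. A center $X_J$ with $\delta_J=\delta$ lies within $\delta$ of $\xi^\circ$. Started there, the subgradient method finds in $k$ steps a point with $\psi\le\delta\sqrt{(1+\kappa)/k}$ [18]. After $O(\kappa^3)$ steps we therefore have $\hat X$ with $|\hat X-X_J|_{\Omega_J}\le(1+\varepsilon)\delta_J$ for all $J$. By (7),
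$$|\hat X-X'|^2\le|\hat X-X_J|_{\Omega_J}^2+|X'-X_J|_{P_J}^2\le(1+\varepsilon)^2\mathcal Q_J(X').\qquad∎$$

**Proposition 1.** There is a polynomial $\gamma_1\ge1$ such that, if no suspect set is contained in $W$, then
$$|\hat X-X|^2\le(1+2\varepsilon)^2|\hat D-D|^2+\gamma_1^2\big(|V|^2+|M|^2\big). \tag{8}$$

*Proof.* For the set $J=J_B$ of Lemma 2,
$$|Y_J-C_JX|\le|M|+2\sqrt p\,(h+1)\big(|M|+\kappa^2|V|\big).$$
Apply Lemma 3 with $X'=X$, bound $\mathcal Q_J(X)$ by taking $D'=D$, and use $(1+\varepsilon)^3\le(1+2\varepsilon)^2$. ∎

The coefficient of $|\hat D-D|$ in (8) is almost one. A selection rule that lost a constant factor here would not give a contraction in the next section.

## IV. An estimator robust to noise and sensor attacks

We now apply the decoder on moving windows. We use the following polynomial constants:
$$\gamma_2=3\gamma_1\kappa^2,\qquad\gamma_3=3\kappa^2\sqrt p,\qquad\alpha=\frac1{8\gamma_3},\qquad\Gamma=\frac{\gamma_2}\alpha,$$
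$$N=\lceil6\gamma_1\kappa^3\rceil,\qquad L=\lceil N^2\ln\Gamma\rceil,\qquad b=\frac{\ln\Gamma}L\le\frac1{N^2},$$
$$k_1=2L+\Big\lceil\frac{2\ln\kappa}b\Big\rceil,\qquad T=2k_1+\lceil2\log_2\Gamma\rceil .$$

### A. From a window to single frequencies

Shift time so that the window is $[0,T]$. Let $\bar x$ be the noise-free simulation of (1) from a prior estimate of $x(0)$ with error $e_0$. Let $\nu$ bound the noise up to the end of the window. Then
$$|x(k)-\bar x(k)|\le\kappa^k(e_0+\nu). \tag{9}$$

We use a weight that first grows, to make the prior error decay, and then falls, to suppress the unknown final state. For $k\in\mathbb Z$, let
$$\ln\rho(k)=\min\big\{2\ln\kappa,\ b\max\{-1,k-2L\}\big\},\qquad\omega(0)=1,\qquad\omega(k+1)=\omega(k)/\rho(k).$$
Then $\omega(k)=\Gamma^{k/L}$ on $[0,2L]$, and $\omega\le\Gamma^2$ everywhere. Since $\rho(k)=\kappa^2$ for $k\ge k_1$, we also have $\omega(T)\kappa^T\le\Gamma^2\kappa^{2k_1-T}\le1$.

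On $[0,T]$, define
$$\sigma=\omega(x-\bar x),\qquad\tilde y=\omega(y-C\bar x),\qquad F(\sigma')=\omega\big[f(\bar x+\sigma'/\omega)-f(\bar x)\big],$$
and extend these sequences by zero. The map $F$ is $(1-4\varepsilon)$-Lipschitz in $\ell_2$. For all $k\in\mathbb Z$,
$$\rho(k)\sigma(k+1)=A\sigma(k)+GF(\sigma)(k)+v(k). \tag{10}$$
Here $v=\omega w$ on $[0,T-1]$, and the only other nonzero values of $v$ are the two boundary terms. By (9), they satisfy $|v(-1)|\le e_0$ and $|v(T)|\le\kappa|\sigma(T)|\le\kappa(e_0+\nu)$. Taking $\omega m$ to be zero outside the window, we get
$$\|v\|_2+\|\omega m\|_2\le2\kappa\big(e_0+\Gamma^2\sqrt{T+1}\,\nu\big). \tag{11}$$

Let $\chi_l(k)=\cos(\pi(k-lN)/2N)$ for $|k-lN|\le N$, and $\chi_l(k)=0$ otherwise. Then $\sum_l\chi_l^2=1$. Put $I_l=[lN-N,\,lN+N-1]$. A *cell* is a pair $(l,j)$ such that $I_l$ meets $[0,T]$ and $0\le j<2N$. There are $O(T)$ cells. Define
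$$\zeta_j=e^{\mathrm i\pi j/N},\qquad\rho_l=\max\{1,\rho(lN)\},\qquad z_{lj}=\rho_l\zeta_j,\qquad g_l(k)=\rho_l\chi_l(k+1)-\rho(k)\chi_l(k),$$
$$(\mathcal T\sigma)_{lj}=\frac1{\sqrt{2N}}\sum_k\chi_l(k)\sigma(k)\zeta_j^{-k},\qquad(\mathcal E\sigma)_{lj}=\frac1{\sqrt{2N}}\sum_kg_l(k)\sigma(k+1)\zeta_j^{-k}.$$

Both $\chi_l$ and $g_l$ are supported in $I_l$. By Parseval's identity, $\mathcal T$ has norm at most one and is an isometry on sequences supported in $[0,T]$.

Consecutive values of $\rho$ differ by at most $\kappa^2b$, and $\rho\ge1-b$. So on $I_l$ we have $|\rho_l-\rho(k)|\le b+\kappa^2Nb\le2\kappa^2/N$. Also $|\chi_l(k+1)-\chi_l(k)|\le2/N$, and hence $|g_l|\le4\kappa^2/N$. Each $k$ lies in two intervals $I_l$, so
$$\|\mathcal E\|\le6\kappa^2/N\le\varepsilon/\gamma_1 . \tag{12}$$

Shifting the summation index gives $z_{lj}(\mathcal T\sigma)_{lj}=(\mathcal T(\rho\sigma^+))_{lj}+(\mathcal E\sigma)_{lj}$. Therefore, in each cell, $X=\mathcal T\sigma$ and $D=\mathcal TF(\sigma)$ satisfy
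$$R_z(X,D)=\mathcal E\sigma+\mathcal Tv,\qquad\mathcal T\tilde y=CX+\mathcal T(\omega m)+\mathcal T(\omega a). \tag{13}$$
The last term is supported on the sensors in $W$.

### B. A short list of trajectories

Let $i_*$ be the least integer with $(1-\varepsilon)^{i_*}\sqrt{T+1}\,\Gamma^2\kappa^T\le1$. It is polynomial. We call the following algorithm with $E=\emptyset$.

**Algorithm 1** (a run with discarded set $E$).

1. Set $\sigma^0=0$.
2. For $i=0,\dots,i_*-1$, apply the decoder of Section III in every cell, with $\hat D=\mathcal TF(\sigma^i)$, $\hat U=\mathcal E\sigma^i$ and $Y=\mathcal T\tilde y$. Record all suspect sets. Let $\sigma^{i+1}$ be the restriction of $\operatorname{Re}\mathcal T^*\hat X$ to $[0,T]$.
3. Add $\tilde x=\bar x+\sigma^{i_*}/\omega$ to the list.
4. For each recorded set $O$ with $\operatorname{card}(E\cup O)\le q$, start a run with $E\cup O$.

**Proposition 2.** Let
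$$d=\Big\lfloor\log_2\frac{s+1}{s+1-q}\Big\rfloor. \tag{14}$$
Algorithm 1 takes at most $(\mathcal Pp^h)^{d+1}$ operations, with $\mathcal P$ polynomial. If $s=2q$, there is only one run. Some $\tilde x$ in the list satisfies
$$|\tilde x(k)-x(k)|\le\gamma_2\Gamma^{-k/L}e_0+\gamma_4\nu,\qquad0\le k\le2L, \tag{15}$$
where $\gamma_4=\gamma_2\Gamma^2\sqrt{T+1}$.

*Proof.* The cost of one run, and the number of runs that it starts, are at most $p^h$ times a polynomial. Step 4 enlarges $E$ by $\lfloor(s-\operatorname{card}(E))/2\rfloor+1$ sensors, so it at least halves $s+1-\operatorname{card}(E)$. This quantity starts at $s+1$ and never falls below $s+1-q$. The recursion depth is thus at most $d$, and $d=0$ when $s=2q$.

Among the runs with $E\subseteq W$, take one with $E$ of largest size. It records no set $O\subseteq W$, since otherwise $E\cup O$ would be a larger choice. Hence (8) holds in all of its cells and iterations. By (13), we have (5) with $V=\mathcal E(\sigma-\sigma^i)+\mathcal Tv$ and $M=\mathcal T(\omega m)$. Sum (8) over the cells and use $\sigma=\mathcal T^*X$ and (12):
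$$\begin{aligned}\|\sigma^{i+1}-\sigma\|_2&\le\big[(1+2\varepsilon)(1-4\varepsilon)+\varepsilon\big]\|\sigma^i-\sigma\|_2+\gamma_1\big(\|v\|_2+\|\omega m\|_2\big)\\&\le(1-\varepsilon)\|\sigma^i-\sigma\|_2+\gamma_1\big(\|v\|_2+\|\omega m\|_2\big).\end{aligned}$$
By (9), $\|\sigma\|_2\le\sqrt{T+1}\,\Gamma^2\kappa^T(e_0+\nu)$. The choice of $i_*$ and (11) now give
$$\|\sigma^{i_*}-\sigma\|_2\le e_0+\nu+2\gamma_1\kappa^2\big(e_0+\Gamma^2\sqrt{T+1}\,\nu\big)\le\gamma_2e_0+\gamma_4\nu .$$
Divide by $\omega(k)=\Gamma^{k/L}\geq1$ to obtain (15). ∎

### C. Selecting from the list

Consider an interval $[k_0,k_0+L]$ and an *anchor* $x_*$ that estimates $x(k_0)$. For each listed $\tilde x$, let $\tilde w$ be the disturbance that makes it a solution of (1). Let $\mu$ be the $(q+1)$-th largest of the $p$ numbers $\max_k|y_i(k)-C_i\tilde x(k)|$. All maxima are over the interval. Select a sequence that minimizes the score
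$$\alpha|\tilde x(k_0)-x_*|+\|\tilde w\|+\mu .$$

**Lemma 4.** Suppose that the list has one member or that (3) holds. Suppose also that $|x_*-x(k_0)|\le e_*$ and that some member is within $\Delta$ of $x$ on the interval. Then the selected sequence has error at most $\gamma_3(\alpha e_*+\Delta+\nu)$ at time $k_0+L$, and at most $1/\alpha$ times this bound throughout the interval.

*Proof.* The case of one member is trivial. Otherwise, the accurate member has score at most
$$\alpha(e_*+\Delta)+\big(\nu+(1+\kappa)\Delta\big)+(\nu+\kappa\Delta)\le\alpha e_*+3\kappa\Delta+2\nu=:\Sigma .$$
So the selected $\tilde x$ has score at most $\Sigma$. At least $p-2q$ attack-free sensors have residual at most its $\mu$. On such a set $S$, $\|C_S(\tilde x-x)\|\le\sqrt p\,\mu+\nu$. By (3),
$$|\tilde x(k)-x(k)|\le\kappa\Big[(1-\varepsilon)^{k-k_0}\big(e_*+|\tilde x(k_0)-x_*|\big)+\|\tilde w\|+\sqrt p\,\mu+2\nu\Big].$$
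Since $(1-\varepsilon)^L\le1/\Gamma\le\alpha$, the error at $k_0+L$ is at most $\kappa(\alpha e_*+\sqrt p\,\Sigma+2\nu)\le\gamma_3(\alpha e_*+\Delta+\nu)$. At the other times, use $(1-\varepsilon)^{k-k_0}\le1$ instead. ∎

### D. The estimator

We state the main result in the original coordinates and with the original $\kappa$.

**Theorem 1.** Let Assumption 1 hold and let $q\le s\le2q$. Suppose that (1) has width $h$ and satisfies the circle criterion with $s$ deletions. If $s<2q$, suppose also that it is $2q$-redundantly detectable. Let $d$ be as in (14).

Then there are polynomial $T,\gamma,\mathcal P$ and a deterministic estimator that accesses $f$ only by evaluation and uses at most $(\mathcal Pp^h)^{d+1}$ operations for its design and for each time step. At time $k+T$ it outputs $\check x(k)$, and at time $k$ it outputs $\hat x(k)$. For all initial conditions, noise and attacks,
$$|\check x(k)-x(k)|\le\gamma\big(2^{-k/T}|e(0)|+\nu(k+T)\big), \tag{16}$$
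$$|\hat x(k)-x(k)|\le2\gamma(2\kappa^2)^T\big(2^{-k/T}|e(0)|+\nu(k)\big). \tag{17}$$
We have $d=0$ for $s=2q$, $d\le\log_2(1+1/c)$ for $s\ge(1+c)q$, and $d\le\log_2(q+1)$ in all cases.

*Proof.* We compute anchors $x_i$ that estimate $x(iL)$, with errors $e_i$, starting from $x_0=\hat x(0)$. In block $i\ge0$, let $i'=\max\{i-1,0\}$. Run Algorithm 1 on the window that starts at $i'L$, with prior $x_{i'}$. Select from its list on $[iL,(i+1)L]$, with anchor $x_i$. The selected sequence defines $\check x(k)$ for $iL\le k<(i+1)L$, and its endpoint defines $x_{i+1}$. This uses data only up to time $i'L+T\le k+T$. The cost follows from Proposition 2.

By (15), Lemma 4 applies with $\Delta=\gamma_2e_0+\gamma_4\nu$ in block $0$, and with $\Delta=\alpha e_{i-1}+\gamma_4\nu$ in block $i\ge1$. So $e_1$ is at most a polynomial times $e_0+\nu$, and
$$e_{i+1}\le\tfrac18(e_i+e_{i-1})+\gamma_3(\gamma_4+1)\nu,\qquad i\ge1 .$$
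By induction, $e_i\le2^{1-i}\max\{e_0,e_1\}+2\gamma_3(\gamma_4+1)\nu$. The second bound in Lemma 4 and $T\ge L$ give (16). Returning to the original coordinates costs a polynomial factor, and we may take $\gamma\ge1$.

For $k\ge T$, obtain $\hat x(k)$ by simulating (1) without noise for $T$ steps from $\check x(k-T)$. For $k<T$, simulate from $\hat x(0)$. The one-step map is $2\kappa^2$-Lipschitz, so the error is at most $(2\kappa^2)^T$ times the sum of the starting error and $\nu(k)$. This gives (17). ∎

By Lemma 1(b), the case $s=2q$ applies whenever the observers of the bank have circle-criterion certificates. The estimator does not use their gains, and no matrix inequality has to be solved. The factor $(2\kappa^2)^T$ is only a bound on open-loop growth. For example, the real-time gain is polynomial if the one-step map is nonexpansive.

## V. Isolation of sensor attacks

With (16) available, the usual residual test isolates attacks with delay $T$. It does not require the exact number of attacked sensors.

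**Corollary 1.** Under the hypotheses of Theorem 1, suppose that $|e(0)|\le\bar e$ and $\sup_k\nu(k)\le\bar\nu$ for known $\bar e,\bar\nu$. Put
$$\tau(k)=\kappa\gamma\big(2^{-k/T}\bar e+\bar\nu\big)+\bar\nu,\qquad\hat W(k)=\{i:|y_i(k)-C_i\check x(k)|>\tau(k)\}.$$
Then $\hat W(k)\subseteq W$, and $\hat W(k)$ contains every $i$ with $|a_i(k)|>2\tau(k)$.

*Proof.* By (16), $y_i(k)-C_i\check x(k)$ differs from $a_i(k)$ by at most $\tau(k)$. ∎

## VI. Plants beyond the circle criterion

One might hope that Theorem 1 needs only small width and a good observer for each subset, as assumed in [6]. We show that this is false, however slightly the circle criterion is violated. An estimator is *black-box* if it learns about $f$ only by evaluating it. Circle-criterion observers and the estimator of Theorem 1 are black-box. The result is similar in spirit to the query lower bounds for Brouwer fixed points in [19].

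**Theorem 2.** Let $1<\theta\le2$, and let $q\ge7$ be prime. There are matrices $A,G,H,C$ with $r=3$ and $n,p=O(q^2)$, and a finite family of multivariable maps $f$, such that the following hold with $u=0$ and with $\kappa$ polynomial in $q$ and $1/(\theta-1)$.

(i) Each plant satisfies Assumption 1, has width three, and satisfies the criterion at level $\theta$ with any number of deletions.

(ii) Each set $S$ of at least $p-2q$ sensors has a polynomial-time black-box observer. When $S$ is attack-free, its error is at most $\kappa(1-1/\kappa)^k|e(0)|+\kappa\nu(k)$. Each plant is $2q$-redundantly detectable.

(iii) Fix any time $k$. Suppose that a black-box estimator, possibly randomized, achieves $|\hat x(k)-x(k)|\le|e(0)|/2$ with probability at least $1/2$, without noise, for every plant in the family, every initial condition and every attack on $q$ sensors. Then in the worst case it makes at least $\frac12\binom pq^{1/14}-1$ evaluations of $f$.

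*Proof. Construction.* Take a prime $n_0$ with $2q^2<n_0<4q^2$. Let $Z$ be the cyclic shift on $\mathbb R^{n_0}$, so that $(Z\xi)_i=\xi_{i+1}$. For $1\le j\le q^2$, let $c_j$ have entries $\sqrt{2/n_0}\cos(2\pi ij/n_0)$. These unit vectors lie in mutually orthogonal planes, and $Z$ rotates the $j$-th plane by $2\pi j/n_0$.

Identify $\{1,\dots,q^2\}$ with $\mathbb F_q^2$. Let $\mathcal W$ consist of the graphs of the polynomials of degree at most $q/7$. It has at least $q^{q/7}$ members. Each has size $q$, and any two share at most $q/7$ points. Put $\xi^W=\sum_{j\in W}c_j$.

Distinct points on the orbit of $\xi^W$ under $Z$ are at least $2\sin(\pi/n_0)\ge4/n_0$ apart. Orbits for distinct $W$ are at least $\sqrt{12q/7}$ apart. So the balls of radius $1/n_0$ around all of these points are disjoint. Define
$$\beta_W(\xi)=\max\{0,\,1-n_0|\xi-\xi^W|\},\qquad\Psi_W(\xi)=\xi-\sum_{j=0}^{n_0-1}\beta_W(Z^j\xi)\,Z^{-j}\xi^W. \tag{18}$$
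The map $\Psi_W$ commutes with $Z$, is $(1+n_0\sqrt q)$-Lipschitz, and satisfies $|\Psi_W(\xi)-\xi|\le\sqrt q$.

Let $\delta^2=(\theta-1)/(2n_0)$ and $\delta'=\delta/(3n_0\sqrt q)$. The state is $x=(\xi,\tau_1,\tau_2)$, and the noise-free dynamics are
$$\xi^+=Z\xi,\qquad\tau_1^+=\delta'\,\Psi_W(\xi)_1,\qquad\tau_2^+=\delta'\beta_W(\xi).$$
To write them as (1), let $Ax=(\xi_2,\dots,\xi_{n_0},0,0,0)$, let $G$ inject into the last three coordinates, and put
$$Hx=(\xi_1,\delta\xi),\qquad f_W(v_0,v)=\big(v_0,\ \delta'\Psi_W(v/\delta)_1,\ \delta'\beta_W(v/\delta)\big).$$
The choice of $\delta'$ makes $f_W$ 1-Lipschitz. The sensors are $c_j^\top\xi$ for $j\le q^2$, together with $2q+1$ copies each of $\tau_1$ and $\tau_2$. Thus $p=q^2+4q+2\le2q^2$.

*Part (i).* For $|z|\ge1$ we have $|(zI-A)^{-1}|\le n_0$. So $X$ is within $n_0|R_z(X,D)|$ of $X_0=(zI-A)^{-1}GD$, which gives width three. The $\xi$-entries of $X_0$ have modulus at most $|D_1|$, and its last two entries have modulus at most $|D_2|$ and $|D_3|$. Hence
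$$|HX_0|^2+\delta^2|X_0|^2\le(1+2\delta^2n_0)|D|^2=\theta|D|^2 .$$
The inequality $(a+b)^2\le\theta a^2+\frac\theta{\theta-1}b^2$ now yields (2), even for $S=\emptyset$.

*Part (ii).* Write $O(\nu)$ for a polynomial multiple of $\nu(k)$. The set $S$ contains a copy of each of $\tau_1,\tau_2$, so these states are read directly. For $k<n_0$, estimate $\xi(k)$ by $Z^k\hat\xi(0)$.

For $k\ge n_0$, put $\xi=\xi(k-n_0)$. Then $\xi(k-n_0+j)=Z^j\xi+O(\nu)$ for $0\le j\le n_0$. In particular, $\xi(k)=\xi+O(\nu)$. The last $n_0$ readings of $\tau_1$ and $\tau_2$ give $\Psi_W(\xi)$ and all the numbers $\beta_W(Z^j\xi)$, up to $O(\nu)$. If $W$ has been identified, (18) gives $\xi$ up to $O(\nu)$. Otherwise the observer outputs its estimate of $\Psi_W(\xi)$.

To identify $W$, the observer forms at each time the set $U$ of indices $j\le q^2$ with $j\notin S$ or $y_j>1/2$. If $\operatorname{card}(U)\le3q$, it lists the members of $\mathcal W$ contained in $U$, as in [17]. There are at least $4q$ monomials $\mathsf x^i\mathsf y^j$ with $j\le7$ and $i+\lfloor q/7\rfloor j<q$, so some nonzero combination of them vanishes on $U$. If $U$ contains the graph of a polynomial $g$ of degree at most $q/7$, substituting $\mathsf y=g(\mathsf x)$ gives a polynomial of degree below $q$ with $q$ roots. Hence $\mathsf y-g(\mathsf x)$ divides the combination. Factoring gives at most seven candidates $W'$ in polynomial time. One evaluation of $f$ tests each of them, since $\beta_W(\xi^{W'})=1$ exactly when $W'=W$.

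If $\nu(k)\le1/4$ and $\beta_W(\xi(k'))>0$ at some time $k'\le k$, then at that time $W\subseteq U$ and $\operatorname{card}(U)\le3q$, so $W$ is identified. Thus, if $W$ is still unknown at time $k$, there are two cases.

- If $\nu(k)>1/4$, then $|\Psi_W(\xi)-\xi|\le\sqrt q=O(\nu)$.
- Otherwise all $\beta_W(\xi(k'))$ vanish. Then all $\beta_W(Z^j\xi)$ are $O(\nu)$, and again $\Psi_W(\xi)=\xi+O(\nu)$.

So the error is $O(\nu)$ for $k\ge n_0$, and at most $|e(0)|+O(\nu)$ before. The observer can be started at any time. Feeding it $C_Sx$, regarded as a measurement of both $x$ and $x'$, proves (3).

*Part (iii).* For each $W\in\mathcal W$, take $x(0)=(\xi^W,0,0)$ and $\hat x(0)=0$, so that $|e(0)|=\sqrt q$. Let the attacker set the $q$ readings in $W$ to zero. Then the first $q^2$ sensors always read zero, and $\tau_1=0$. The state $\tau_2(k+1)$ equals $\delta'$ if $n_0$ divides $k$, and is zero otherwise. The measurements therefore do not depend on $W$.

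Let $f_\emptyset(v_0,v)=(v_0,\delta'v_1/\delta,0)$. The map $f_W$ differs from $f_\emptyset$ only when $v/\delta$ lies in a ball around the orbit of $\xi^W$. These regions are disjoint for distinct $W$.

Suppose the estimator makes at most $Q$ evaluations. Fix its random choices, and answer its first $Q$ evaluations with $f_\emptyset$. These answers are correct for all but $Q$ members of $\mathcal W$, and for all such members it returns the same estimate. The true states for distinct $W$ are more than $\sqrt q$ apart, so this estimate succeeds for at most one of them. It therefore succeeds for at most $Q+1$ members in total. Averaging over the random choices gives $Q+1\ge q^{q/7}/2$. Finally, $\binom pq\le(2eq)^q\le q^{2q}$. ∎

For comparison, (17) halves the noise-free error after polynomially many steps. For fixed width and polynomial conditioning, the total black-box cost of this task is thus polynomial at level $\theta=1$ with $2q$ deletions. At every level $\theta>1$, it can be a fixed power of $\binom pq$.

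## VII. Conclusion

For well-conditioned Lur'e systems of bounded width, the circle criterion that certifies a bank of observers also makes the bank unnecessary. Secure estimation then takes polynomial time for every number of attacked sensors that the bank tolerates. Under redundant detectability, the criterion with only $q$ deletions gives quasi-polynomial time. Beyond the criterion, black-box estimators cannot avoid an exponential search in the worst case.

Several limits remain. The polynomials have high degree, and we make no claim about numerical performance. We do not obtain a polynomial real-time gain for plants with exponential open-loop growth. Multipliers that depend on the sensor set through more than a scalar factor are not covered. The lower bound is not proved for entrywise nonlinearities. We also do not know whether the factor $p^h$, or the quasi-polynomial cost at $s=q$, can be improved.
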